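# Remote Contextual Bandits at an Unknown Rate Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a remote contextual bandit, a decision-maker sees the contexts and rewards of $N$ agents and sends their actions over a digital link. Pase, Gündüz and Zorzi identified the entropy of the optimal action as the rate threshold for sub-linear regret. This threshold depends on the rewards, which the learner does not know. We determine the regret needed to stay within $\epsilon$ bits per decision of it on every instance. With $S$ equiprobable contexts, $K$ arms and $T$ decisions, the minimax regret is, up to logarithmic factors,
$$\min\Big\{T,\;N+\sqrt{SKT}+\min\big\{\sqrt{KT/\epsilon},\,(SK)^{1/3}T^{2/3}\big\}\Big\},$$
provided there are at least $K^2$ rounds and $\epsilon$ exceeds a coding overhead that vanishes as $N$ grows. Thus $1/S$ spare bits per decision suffice for full learning speed. We also find the worst-case Bayesian regret of Thompson sampling with $N$ agents up to universal constants. It is $O(\sqrt{SKT}+N\log^*K)$, and the iterated logarithm cannot be removed.

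## I. Introduction

Learning systems often decide in one place and act in another. Each decision then has to cross a communication link, and the link may limit what can be learned. A server that chooses content for thousands of visitors, while a separate service displays it, is an example. Bits are needed both to carry out good decisions and to try uncertain ones.

Pase, Gündüz and Zorzi [1] modeled this situation as the remote contextual multi-armed bandit (R-CMAB) and gave two results. First, as the number of agents grows, sub-linear regret is achievable above the rate $R^*=\mathsf H(A^*)$, the entropy of the optimal action, and not below it [1, Lemmas IV.4–IV.5]. Second, if Thompson sampling (TS) is conveyed without distortion, its Bayesian regret is at most
$$2KSN+4\sqrt{(2+6\log T)KNST}\tag{1}$$
[1, Theorem IV.6]. The first result gives no speed of learning, and the second places no limit on the rate.

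This paper asks how fast one can learn while operating close to the unknown threshold. The main result, Theorem IV.4, answers this for finitely many agents and rounds. The price of the rate constraint, $\sqrt{KT/\epsilon}$, does not involve the number of contexts. The reason is that spare bits are needed only to estimate one number, the optimal value. Given that number, the policy can be learned using only policies of entropy at most $R^*$.

We then return to TS. Averaged over its prior, it needs no spare rate beyond a coding overhead (Lemma IV.3), and (1) can be replaced by a bound of the exact order (Theorem IV.7).

## II. Related Work

The R-CMAB was developed further in [2], which studies policy compression under Kullback–Leibler distortions, building on [3]. Kobus and Gündüz [4] convey actions to agents that can observe the state. In [5], [6], the constrained link carries feedback to the learner. None of these works relates regret to the excess over an instance's own threshold.

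The closest trade-off is that of bandits with cost subsidy, due to Sinha et al. [7]. There each arm has a known price, there are no contexts, and cost regret plus quality regret is of order $K^{1/3}T^{2/3}$ up to logarithms. We borrow their rule of choosing the cheapest option that may still be good enough. In our problem a fixed action costs nothing, since only dependence on the context needs bits, and the converse has to cover arbitrary block codes.

Kong, Valiant and Brunskill [8] showed that the optimal value can be easier to learn than the policy. Our estimator applies multilevel Monte Carlo to an expected maximum, following Giles and Goda [9] (see also [10]), on top of successive elimination [11]. Our converse uses moment matching with Chebyshev polynomials, as in [12].

The analysis of TS starts from the decomposition of Russo and Van Roy [13], from which Bubeck and Liu [14] obtained $O(\sqrt{KT})$ for one agent. Adaptive batch sizes are studied in [15]. Additive costs of parallelism are known for linear and Gaussian-process models [16], [17], and an additive $\tilde O(KN)$ for TS with a shared sample [18, Theorem C.4]. Iterated logarithms are known to govern the number of rounds in best-arm identification [19].

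## III. Problem Formulation

### A. The Contextual Multi-Armed Bandit (CMAB) Problem

There are $S$ contexts, $K\ge2$ arms, $N$ agents and $H$ rounds, and $T=NH$. In round $h$, agent $i$ receives a context $s_h^i$, drawn independently from a known law $P$ with full support, and plays an arm $a_h^i$. An *instance* $\theta$ assigns to each pair $(s,a)$ a reward law on $[0,1]$ with mean $\mu(s,a)$. Rewards are drawn independently from these laws and revealed at the end of the round.

Let $a^*(s)$ be the optimal arm of smallest index. The regret is
$$\mathrm{Reg}(\theta)=\mathbb E_\theta\sum_{h,i}\big[\mu(s_h^i,a^*(s_h^i))-\mu(s_h^i,a_h^i)\big].$$
Its average under a prior on $\theta$ is the Bayesian regret.

For a deterministic policy $\pi$, let $V(\pi)=\sum_sP(s)\mu(s,\pi(s))$, and let $\mathsf H(\pi)$ be the entropy in bits of $\pi(s)$ when $s\sim P$. Put $V^*=V(a^*)$ and $R^*(\theta)=\mathsf H(a^*)$. The letters $c,C$ denote positive universal constants that may change from line to line.

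### B. Remote CMAB

In each round the decision-maker sees the history and the current contexts, and sends one word of a binary prefix-free code. A controller turns this word into $N$ actions. Let $L$ be the total number of bits sent. The fixed-length messages of [1] are a special case. Variable length lets one scheme use different rates on different instances.

In the lower bounds, the code and decoder may depend on past messages and shared randomness. Our schemes use deterministic decoders that see only the round index and the current word.

The threshold is unchanged in this model. Indeed $\mathbb E_\theta L\ge\sum_{h,i}I(s_h^i;a_h^i)$, so if optimal arms are unique, sub-linear regret forces $\mathbb E_\theta L\ge T(R^*-o(1))$ by Fano's inequality.

**Definition.** A scheme is *$\epsilon$-universal* if $\mathbb E_\theta L\le T\,(R^*(\theta)+\epsilon)$ for every instance $\theta$.

## IV. Solution

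We begin with two coding facts and the rate of TS. We then prove the trade-off between rate and regret, and finish with the regret of TS.

### A. The Rate of a Policy

The first lemma limits how strongly actions can follow contexts. It is a variant of the classical argument from Kraft's inequality.

**Lemma IV.1.** *Let $\psi(s,a)>-1$ satisfy $\sum_sP(s)\psi(s,a)\le0$ for every $a$. For any scheme, any instance and any $x>0$,*
$$\mathbb P\Big(\sum_{h,i}\ln\big(1+\psi(s_h^i,a_h^i)\big)>L+x\Big)\le e^{-x}.$$

*Proof.* Condition on the past and on all random seeds. The code and decoder $g$ of round $h$ are then fixed, and the contexts are i.i.d. If $W$ is the word sent, summing over all codewords $u$ gives
$$\mathbb E\Big[2^{-|W|}\prod_i\big(1+\psi(s_h^i,g^i(W))\big)\Big]\le\sum_u2^{-|u|}\prod_i\mathbb E\big[1+\psi(s_h^i,g^i(u))\big]\le1.$$
Multiply over rounds, use $2^{-L}\ge e^{-L}$, and apply Markov's inequality. ∎

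**Lemma IV.2.** *One fixed code conveys the actions of any deterministic policy $\pi$, chosen before the round, in at most $N\mathsf H(\pi)+3K\log_2(N+1)$ bits on average. Individual actions can be overridden for $\lceil\log_2(NK)\rceil$ further bits each.*

*Proof.* Send the type of $(\pi(s_h^i))_{i\le N}$ in $\lceil K\log_2(N+1)\rceil$ bits. Send its index in the type class in $\lceil N\hat{\mathsf H}\rceil$ bits, where $\hat{\mathsf H}$ is the empirical entropy. Then send the number of overrides in $\lceil\log_2(N+1)\rceil$ bits, followed by the agent and arm of each. Concavity gives $\mathbb E\hat{\mathsf H}\le\mathsf H(\pi)$. ∎

### B. Thompson Sampling (TS)

Fix any prior, and let $\mathcal F_{h-1}$ be the history before round $h$. Under TS the agents' actions are drawn independently from $\pi_h(a|s)=\mathbb P(a^*(s)=a\mid\mathcal F_{h-1})$.

**Lemma IV.3.** *TS can be implemented, with unchanged regret, using at most $N\,\mathbb ER^*(\theta)+CSK\log_2(N+1)$ bits on average in each round. Both averages include the prior.*

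*Proof.* The policy $\pi_h$ is the posterior mean of the deterministic channel $a^*$. Mutual information is convex in the channel, so the context–action information of $\pi_h$ satisfies $I_h\le\mathbb E[R^*\mid\mathcal F_{h-1}]$.

Fix a joint type $Q$ with mutual information $I(Q)$, and a context vector of the corresponding type. By the standard size bounds for type classes [20], a uniformly drawn action vector of the corresponding type has joint type $Q$ with it with probability at least $q=(N+1)^{-SK}2^{-NI(Q)}$. By a union bound, some list of $\lceil(1+N\ln S)/q\rceil$ action vectors contains such a partner for every context vector of that type.

The decision-maker draws the TS actions, and sends their joint type $\hat Q$ and the index of a partner. This only permutes actions among agents with equal contexts, which affects neither the regret nor the law of the posterior. The length is at most $NI(\hat Q)+CSK\log_2(N+1)$.

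Condition on $\mathcal F_{h-1}$. On average, empirical marginal entropies are at most the true ones. The empirical joint entropy falls short on average by $\mathbb E\,\mathrm{KL}(\hat Q\|P\pi_h)\le CSK/N$, by the $\chi^2$ bound. Hence $\mathbb EI(\hat Q)\le I_h+CSK/N$. ∎

### C. Regret Near the Rate Threshold

Lemma IV.3 holds only on average over the prior. The main theorem gives the cost of a guarantee on every instance. Put
$$\Phi(\epsilon)=\min\Big\{T,\;N+\sqrt{SKT}+\min\big\{\sqrt{KT/\epsilon},\,(SK)^{1/3}T^{2/3}\big\}\Big\},$$
$$\epsilon_N=\frac{8K\log_2(N+1)}N,\qquad\iota=4\ln(2SKT),\qquad\Lambda=\ln(12SK).$$

**Theorem IV.4 (Rate–Regret Trade-off).** *Let $P$ be uniform, $S\ge2$, $H\ge K^2$ and $\epsilon_N\le\epsilon\le1$. Then*
$$c\,\Lambda^{-3}\,\Phi(\epsilon)\;\le\;\inf_{\epsilon\text{-universal schemes}}\ \sup_\theta\mathrm{Reg}(\theta)\;\le\;C\,\iota^{5/2}\,\Phi(\epsilon).$$

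The theorem follows from the next two lemmas, since $K\sqrt{SKN}\le\sqrt{SKT}$ when $H\ge K^2$, and regret never exceeds $T$. Each lemma holds under weaker assumptions.

**Lemma IV.5 (Converse).** *Let $P$ be uniform and $S\ge2$. For all $N,H$ and $\epsilon>0$, every $\epsilon$-universal scheme has $D:=\sup_\theta\mathrm{Reg}(\theta)\ge c\Lambda^{-3}\Phi(\epsilon)$.*

*Proof.* Theorem IV.7, proved independently below, gives $D\ge c\min\{T,N+\sqrt{SKT}\}$. It remains to show
$$D\ge c\Lambda^{-3}\min\big\{T,\sqrt{KT/\epsilon},(SK)^{1/3}T^{2/3}\big\}.\tag{2}$$
If $\epsilon>10^{-3}$ or $T<10^3$, the preceding bound implies (2). If $D>10^{-3}T$, then (2) is immediate. Assume none of these holds, and set
$$m=240\Big(\frac{\epsilon T}K+\frac D{SK}+\Lambda\Big),\quad w=(512\,m\Lambda)^{-1/2},\quad d=\lceil\log_2(15S)\rceil,\quad z^*=1+d^{-2}.$$

*Step 1: two laws with equal moments.* Let $\ell_0,\dots,\ell_d$ be the Lagrange coefficients for evaluating a polynomial of degree at most $d$ at $z^*$ from the nodes $x_j=\cos(j\pi/d)$. They sum to $1$, and $\ell_j$ has sign $(-1)^j$. The Chebyshev polynomial of degree $d$ equals $(-1)^j$ at $x_j$, so
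$$\sum_j|\ell_j|=\cosh(d\operatorname{arcosh}z^*)\le\cosh\sqrt2<3.$$
The measures $\sum_j\ell_j^+\delta_{x_j}$ and $\delta_{z^*}+\sum_j\ell_j^-\delta_{x_j}$ therefore have equal mass, at most $2$. Normalize them to laws $\nu_0$ and $\nu_1$. These have the same first $d$ moments, $\nu_0$ is supported on $[-1,1]$, and $\nu_1(\{z^*\})\ge1/2$.

*Step 2: instances with threshold zero.* Call $\lfloor S/2\rfloor$ contexts *open* and the others *closed*. In a closed context, arm $1$ pays $1$ and the other arms pay $0$. In an open context, rewards are Bernoulli with mean $(1+wz(s,a))/2$, where $z(s,1)=1+d^{-2}/2$.

Under $\mathbb P_0$, the remaining $z(s,a)$ are i.i.d. with law $\nu_0$. Arm $1$ is then uniquely optimal everywhere. Hence $R^*=0$ and $\mathbb E_0L\le\epsilon T$.

*Step 3: most arms are sampled little in every open context.* Let $n(s,a)$ be the final number of pulls of $(s,a)$. Let $n_O$ and $n_C$ count the pulls of arms other than $1$ in open and closed contexts. Each of the following events fails with $\mathbb P_0$-probability at most $1/12$.

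1. $L\le12\epsilon T$.
2. $n_C\le12D$.
3. $\frac25n_O\le L+n_C+3$.
4. $\frac25\sum_{a\ne1}\max_{s\text{ open}}n(s,a)\le L+2n_C/S+(K-1)\ln S+3$.
5. At least $T/4$ of the contexts drawn are open.
6. For every open $s$ and $a\ne1$, all partial sums of the first $\lfloor m\rfloor$ signed rewards $\xi=2r-1$ of $(s,a)$ have modulus at most $1/(8w)$.

Events 1 and 2 follow from Markov's inequality. Event 5 follows from Hoeffding's inequality, since open contexts have probability at least $1/3$.

For events 3 and 4, use Lemma IV.1 with $\psi(\cdot,1)=0$. For event 3 and $a\ne1$, let $\psi(\cdot,a)$ be $1/2$ on open contexts and $-1/2$ on closed ones. For event 4, choose an open context $s_a$ for each $a\ne1$. Let $\psi(\cdot,a)$ be $1/2$ at $s_a$, $-1/S$ on closed contexts, and $0$ elsewhere. Then take a union bound over the at most $S^{K-1}$ choices. In both cases use $\ln\frac32\ge\frac25$ and $\ln(1-x)\ge-2x$ on $[0,\frac12]$.

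For event 6, the drift is at most $mw\le1/(16w)$. Hoeffding's maximal inequality bounds the failure probability of each of the at most $SK/2$ pairs by $2\exp(-1/(512mw^2))=2e^{-\Lambda}$.

All six events hold with probability at least $1/2$. Events 1–3 then give $n_O\le T/8$, so arm $1$ is played at least $T/8$ times in open contexts. By events 1, 2 and 4, the average over $a\ne1$ of $\max_{s\text{ open}}n(s,a)$ is at most $m/2$. So this maximum is at most $m$ for at least half of these arms.

Consequently there is a fixed arm $b\ne1$ such that the following event $G$ has $\mathbb P_0(G)\ge1/4$:

> Arm $1$ is played at least $T/8$ times in open contexts. For every open $s$, we have $n(s,b)\le m$, and the observed signed rewards of $(s,b)$ have a sum of modulus at most $1/(8w)$.

The event $G$ depends only on the transcript.

*Step 4: change of measure.* Define $\mathbb P_1$ like $\mathbb P_0$, but draw the $z(s,b)$ from $\nu_1$. For open $s$, let $f_s(z)=\prod(1+wz\xi)$, where the product is over the observed signed rewards of $(s,b)$. The likelihood ratio of the transcript is $\prod_s\nu_1(f_s)/\nu_0(f_s)$, where $\nu(f)=\int f\,d\nu$.

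For complex $|u|\le1/2$ we have $|\ln(1+u)-u|\le|u|^2$. So on $G$, for complex $|z|\le4$,
$$|\ln f_s(z)|\le\tfrac12+16mw^2\le1.$$
By Cauchy's estimate, the $k$th Taylor coefficient of $f_s$ has modulus at most $e4^{-k}$. Thus $f_s$ is within $e2^{-d}$ of a polynomial of degree $d$ on $[-2,2]$. Moment matching and $\nu_0(f_s)\ge e^{-1}$ give
$$\nu_1(f_s)/\nu_0(f_s)\ge1-2e^22^{-d}.$$
Any product of at most $S/2$ of these ratios is at least $1-e^2S2^{-d}\ge1/2$. Hence, for each open $s$ and on $G$, the measure $\mathbb P_1(\,\cdot\,,z(s,b)=z^*)$ on transcripts has $\mathbb P_0$-density
$$\frac{\nu_1(\{z^*\})f_s(z^*)}{\nu_0(f_s)}\prod_{s'\ne s}\frac{\nu_1(f_{s'})}{\nu_0(f_{s'})}\ge\frac1{4e^2}.$$
When $z(s,b)=z^*$, each pull of $(s,1)$ has regret $w/(4d^2)$. Since $D$ bounds the average regret under $\mathbb P_1$,
$$D\ge\frac w{4d^2}\cdot\frac1{4e^2}\cdot\frac T8\cdot\frac14\ge\frac{cT}{\Lambda^{5/2}\sqrt m}.$$
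According to which term of $m$ is largest, $D$ is at least $c\Lambda^{-5/2}\sqrt{KT/\epsilon}$, or $c\Lambda^{-5/3}(SK)^{1/3}T^{2/3}$, or $c\Lambda^{-3}T$. This proves (2). ∎

**Lemma IV.6 (Achievability).** *For any $P$, any $H$ and $\epsilon_N\le\epsilon\le1$, there are two $\epsilon$-universal schemes whose regrets on every instance are at most, respectively,*
$$N+C\sqrt\iota\,(SK)^{1/3}T^{2/3}\tag{3}$$
*and*
$$C\Big(N+\sqrt\iota\,\big(\sqrt{SKT}+K\sqrt{SKN}\big)+\iota^{5/2}\sqrt{KT/\epsilon}\Big).\tag{4}$$

*Proof.* The assumption on $\epsilon$ implies $N\ge8K$ and $\epsilon T\ge16$.

*Step 1: common ingredients.* In a *blind* round no bits are sent, and the agents are divided evenly among the arms. Each arm gets at least $N/(2K)$ agents. A sample is *regular* if it comes from a blind round or from one of the first $\lceil N/2\rceil$ agents. These agents are never overridden.

Let $n_h(s,a)$ count regular samples through round $h$, and let $M_h(s,a)$ be the sum of the conditional probabilities of obtaining them. Let $U_h(s,a)$ be the mean of the regular samples before round $h$ plus $\sqrt{\iota/n_{h-1}(s,a)}$, capped at $1$. With no samples, set $U_h=1$.

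The process $\exp(M_h/2-n_h)$ is a supermartingale, because $\mathbb Ee^{-B}\le e^{-p/2}$ for $B\sim\mathrm{Bernoulli}(p)$. So for each pair, except with probability $e^{-\iota}$,
$$n_h\ge M_h/2-\iota\quad\text{for all }h.\tag{5}$$
Combine this with Hoeffding's inequality at every sample size. Outside an event of probability $3SKTe^{-\iota}$,
$$0\le U_h(s,a)-\mu(s,a)\le4\sqrt{\iota/M_{h-1}(s,a)}\quad\text{for all }h\ge2,\ s,\ a.\tag{6}$$
Here $n\ge M/4$ when $M\ge4\iota$, and otherwise the right side exceeds $1$.

Given a target $v$, the *selection rule* picks a deterministic policy of least entropy among those with $\sum_sP(s)U_h(s,\pi(s))\ge v$. If there is none, it picks a constant policy. If (6) holds and $v\le V^*$, then $a^*$ is a candidate. The selected policy then satisfies
$$\mathsf H(\pi)\le R^*,\qquad V^*-V(\pi)\le V^*-v+4\sum_sP(s)\sqrt{\iota/M_{h-1}(s,\pi(s))}.\tag{7}$$
Policies are sent with Lemma IV.2. The schemes differ in how they find $v$.

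*Step 2: the first scheme.* Play $h_0=\lceil(SK)^{1/3}T^{2/3}/N\rceil$ blind rounds. If $h_0\ge H$, all rounds are blind and (3) is trivial. Otherwise $M_{h_0}(s,a)\ge h_0NP(s)/(2K)$. Put
$$\omega=4\sqrt{2SK\iota/(h_0N)},\qquad v=\sum_sP(s)\max_aU_{h_0+1}(s,a)-\omega.$$
By (6) and $\sum_s\sqrt{P(s)}\le\sqrt S$, we have $V^*-\omega\le v\le V^*$. Apply the selection rule once and keep that policy. By (7), the regret is at most $h_0N+2T\omega+1$, which gives (3). The rate is checked in Step 5.

*Step 3: probes for the second scheme.* Only round $1$ is blind. Let $J\ge0$ be the largest integer with
$$3KJ4^J\iota\,\lceil\log_2(NK)\rceil\le\epsilon T/2.\tag{8}$$
Then $4^J\le T$ and $J+1\le\iota$. Maximality gives
$$2^{-J}\le C\iota^{3/2}\sqrt{K/(\epsilon T)}.\tag{9}$$

For each $(s,a)$ and level $1\le j\le J$, imagine a separate list of $m_j=\lceil4^j\iota\rceil$ independent rewards, with average $\bar\mu_j(s,a)$. Only a few of these lists will be observed. Let $\mathcal A_0(s)$ contain all arms, let $u_0(s)=0$, and define
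$$u_j(s)=\max_{a\in\mathcal A_{j-1}(s)}\bar\mu_j(s,a),\qquad\mathcal A_j(s)=\{a\in\mathcal A_{j-1}(s):\bar\mu_j(s,a)\ge u_j(s)-2^{1-j}\}.$$
Except with probability $2SKJe^{-2\iota}$, every $\bar\mu_j$ is within $2^{-j}$ of its mean. Then $a^*(s)$ is never removed, and for $0\le j\le J$,
$$|u_j(s)-\mu(s,a^*(s))|\le2^{-j},\qquad\mu(s,a^*(s))-\mu(s,a)\le4\cdot2^{-j}\ \text{ for }a\in\mathcal A_j(s).\tag{10}$$

Privately draw independent contexts $\sigma_{j,l}\sim P$ for $1\le j\le J$ and $1\le l\le4^{J-j}$. Context $\sigma_{j,l}$ is to be run through levels $1,\dots,j$. Running level $k$ in context $s$ means observing the level-$k$ lists of the arms in $\mathcal A_{k-1}(s)$. This is done by overriding agents among the last $\lfloor N/2\rfloor$ whose context is $s$. Call these overrides *probes*. Their number is always at most
$$\sum_{j=1}^J4^{J-j}K\sum_{k\le j}m_k\le3KJ4^J\iota.\tag{11}$$

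For every context $s$, probed or not, reserve consecutive windows of $t_j(s)=\lceil12Km_j/(NP(s))\rceil$ rounds, for $j=1,\dots,J$, starting at round $2$. Level-$j$ probes take place in window $j$. Different contexts use different agents, so their schedules do not conflict.

A full window has on average at least $4Km_j$ eligible agents. By the inequality behind (5), it has at least $2Km_j-\iota\ge Km_j$, except with probability $e^{-\iota}$. If a required level is unfinished at the end of its window, the scheme stops probing and uses a constant policy thereafter.

*Step 4: the target.* Let $j_h(s)$ be the number of windows of $s$ that end before round $h$. This number is deterministic. Put $\beta_h=\sum_sP(s)2^{-j_h(s)}$ and
$$\hat V_h=\sum_{j=1}^J4^{j-J}\sum_{l=1}^{4^{J-j}}\mathbf 1\{j\le j_h(\sigma_{j,l})\}\,\big(u_j(\sigma_{j,l})-u_{j-1}(\sigma_{j,l})\big).$$
If no window has failed, the decision-maker can compute $\hat V_h$ before round $h$.

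Condition on lists satisfying (10). By telescoping, $\hat V_h$ has mean $\sum_sP(s)u_{j_h(s)}(s)$, which is within $\beta_h$ of $V^*$. Its terms are independent, and a term of level $j$ has modulus at most $3\cdot2^{-j}4^{j-J}$. The squares of these bounds sum to $9J4^{-J}$. By Hoeffding's inequality, except with probability $2He^{-\iota}$,
$$|\hat V_h-V^*|\le\eta_h:=\beta_h+5\sqrt{J\iota}\,2^{-J}\quad\text{for all }h\ge2.$$
In round $h\ge2$, choose $\pi_h$ by the selection rule with target $v_h=\hat V_h-\eta_h$. Then $V^*-2\eta_h\le v_h\le V^*$.

*Step 5: rate.* In either scheme, the exceptional events have total probability at most $8SKTe^{-\iota}\le1/(KT)$. Call their complement the good event. By (7), Lemma IV.2, (8) and (11),
$$\mathbb EL\le TR^*+\frac{T\log_2K}{KT}+\frac38\epsilon_NT+\frac12\epsilon T\le T(R^*+\epsilon).$$

*Step 6: regret of the second scheme.* Gaps are nonnegative, so we may charge every agent for $\pi_h$ and charge the probes in addition. On the good event, (10) shows that a probe in round $h$ and context $s$ has gap at most $4\cdot2^{-j_h(s)}$. Also, $\pi_h$ is fixed before the contexts of round $h$ are drawn. So (7) gives
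$$\mathrm{Reg}\le N+2+6N\sum_{h\ge2}\eta_h+4\sqrt\iota\ \mathbb E\sum_s\sum_{h\ge2}\frac{NP(s)}{\sqrt{M_{h-1}(s,\pi_h(s))}}.\tag{12}$$

Write $n=NP(s)$. Since $t_j(s)\le1+24K\iota4^j/n$, summing geometric series gives
$$\sum_{h\ge2}2^{-j_h(s)}\le H2^{-J}+\sum_{j=1}^J2^{1-j}\min\{H,t_j(s)\}\le H2^{-J}+2+C\sqrt{HK\iota/n}.$$
Together with (9), this yields
$$N\sum_h\eta_h\le C\big(N+\sqrt{\iota SKT}+\iota^{5/2}\sqrt{KT/\epsilon}\big).$$

If arm $a$ has already been selected $k$ times for context $s$, then $M(s,a)\ge n/(2K)+kn/2$. First selections contribute at most $K\sqrt{2Kn}$ to the inner sum in (12). By Cauchy–Schwarz, later selections contribute at most $2\sqrt{2nKH}$. Summing over $s$ gives $C(K\sqrt{SKN}+\sqrt{SKT})$, and (4) follows. ∎

The first scheme also recovers the fixed-length threshold of [1]. Given any $R>R^*$, replace words longer than $NR$ bits by a default word. Learning is unaffected, because it takes place in blind rounds. The probability of a replacement tends to zero with $N$, so $\mathrm{Reg}/T\to0$ as $N,H\to\infty$.

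### D. Regret of Thompson Sampling

Let $\exp^{(j)}$ be the $j$-fold exponential, and define
$$\lambda(x)=\min\{j\ge1:\exp^{(j)}(\max\{1,x\})\ge K\},\qquad\log^*K=\lambda(1),$$
$$\Psi=\sum_s\min\Big\{TP(s),\ \sqrt{KTP(s)}+NP(s)\,\lambda\big(NP(s)/K\big)\Big\}\le\sqrt{SKT}+N\log^*K.$$

**Theorem IV.7 (Bayesian System Regret).** *For all $P,K,N,H$ and every prior, TS has Bayesian regret at most $C\Psi$. For some prior, every algorithm has Bayesian regret at least $c\Psi$, even with unlimited communication.*

*Proof of the upper bound.* Fix a context and omit it from the notation. Put $n=NP(s)$, $\tau=nH$ and $m=\tau/K$. The context's regret is at most $\tau$, which suffices if $m<1$. Assume $m\ge1$.

Let $y_h(a)=n\pi_h(a|s)$ and $M_h(a)=\sum_{j\le h}y_j(a)$. For any bounded $\mathcal F_{h-1}$-measurable function $U_h$ of the arm,
$$\mathbb E\sum_ay_h(a)U_h(a)=n\,\mathbb EU_h(a^*).\tag{13}$$
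The context's regret therefore equals
$$n\,\mathbb E\sum_h\big(\mu(a^*)-U_h(a^*)\big)+\mathbb E\sum_{h,a}y_h(a)\big(U_h(a)-\mu(a)\big).\tag{14}$$

Let $X_h(a)$ be the total reward of arm $a$ through round $h$, minus $\mu(a)M_h(a)$. Given $\theta$, and revealing agents one at a time, this is a martingale with increments in $[-1,1]$ and predictable variation at most $M_h(a)$.

Freedman's inequality [21] states that such a martingale reaches $x$ while its predictable variation is at most $v$ with probability at most $\exp(-x^2/(2v+2x))$. For $k\ge0$, put $Z_k(a)=2^{-k}\max\{|X_h(a)|:h\ge0,\ M_h(a)\le2^{k+1}\}$. Then
$$\mathbb P(Z_k(a)\ge x\mid\theta)\le2\exp\Big(-\frac{2^kx^2}{4+2x}\Big),\qquad\mathbb E[Z_k(a)^p\mid\theta]\le C2^{-kp/2}\quad(1\le p\le5).\tag{15}$$
These bounds also apply to $a^*$, which is determined by $\theta$.

For a pair $(h,a)$, write $M=M_{h-1}(a)$ and $y=y_h(a)$. If $M\ge1$, call $k=\lfloor\log_2M\rfloor$ its level, and let $\hat\mu$ be the arm's past total reward divided by $M$. Then $|\hat\mu-\mu(a)|\le Z_k(a)$. Put $b_k=m^{1/4}2^{-3k/4}$, and choose $U_h(a)$ as follows.

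| Kind of pair | Condition | $U_h(a)$ |
|---|---|---|
| slow | $y\le\max\{M,1\}$ | $1$ if $M<1$, otherwise $\hat\mu+b_k$ |
| jump | $1\le M<y\le\exp(M^{1/4})$ | $\hat\mu$ |
| leap | all other cases | $0$ |

*Slow pairs.* Using $(Z-b)_+\le Z^5/b^4$ and (15), their contribution to the first sum in (14) is at most
$$C\tau\Big(\sum_{2^k\le m}2^{k/2}/m+\sum_{2^k>m}2^{-k/2}\Big)\le C\sqrt{K\tau}.$$
For one arm, slow pairs with $M<1$ have total $y$ at most $2$, and those of level $k$ have total $y$ at most $2^{k+2}$. For $2^k>m$ we have $Z_k+b_k\le2m^{-1/2}+m^2Z_k^5$. As $\sum_{h,a}y_h(a)=\tau$, the contribution to the second sum is at most
$$2K+CK\sum_{2^k\le m}2^k(2^{-k/2}+b_k)+\frac{2\tau}{\sqrt m}+CKm^2\sum_{2^k>m}2^{-3k/2}\le C\sqrt{K\tau}.$$

*Jumps.* A jump at least doubles $M$, so each arm jumps at most once per level. The contribution to the first sum is at most $n\sum_k\mathbb EZ_k(a^*)\le Cn$. In the second sum,
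$$y(\hat\mu-\mu)\le y\,2^{-k/4}+\exp(2^{(k+1)/4})\,Z_k\mathbf 1\{Z_k>2^{-k/4}\}.$$
Apply (13) to the predictable function $2^{-k/4}\mathbf 1\{\text{jump}\}$. The first terms then total at most $n\sum_k2^{-k/4}\le Cn$ in expectation. By (15) and Cauchy–Schwarz, the second terms total at most
$$CK\sum_k\exp\big(2^{(k+1)/4}-2^{k/2}/12\big)\le CK\le C\sqrt{K\tau}.$$

*Leaps.* Their contribution to (14) is at most $n$ times the expected number of leaps of $a^*$. Put $\rho=\max\{1,n/K\}$, $\lambda=\lambda(\rho)$ and $q=\pi_1(a^*|s)$. Note that $\mathbb E[1/(Kq)]\le1$.

After round $1$, arm $a^*$ has $M=nq$. Every leap at least doubles $M$ and leaves it above $1$. So $M\ge\rho$ after at most $3+\max\{0,\log_2(1/(Kq))\}$ leaps. This number has mean at most $4$.

Each later leap replaces $M$ by at least $F(M)=\max\{2M,\exp(M^{1/4})\}$. Some fixed iterate of $F$ dominates $e^x$ on $[1,\infty)$: we have $F(F(x))\ge e^x$ for large $x$, and doubling reaches that range in boundedly many steps.

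Thus $C\lambda$ further leaps give $M\ge e^u$, where $u=\exp^{(\lambda)}(\rho)\ge\max\{K,\rho\}$. Then $M\ge u^2\ge n$, and no more leaps occur because $y\le n$.

The context's regret is therefore at most $C(\sqrt{K\tau}+n\lambda)$. Sum over contexts.

*Proof of the lower bound.* Independently in each context, give one uniformly chosen arm Bernoulli rewards of mean $1/2+\Delta$, and give the others mean $1/2$. The gap $\Delta$ may depend on the context.

Fix a context, condition on the parameters of the others, and keep the notation $n,\tau,\rho,\lambda$. Let $\mathbb P_a$ be the law when $a$ is the better arm, and $\mathbb P_0$ the law when all means are $1/2$. Let $Y_h(a)$ count pulls through round $h$, so that $\sum_a\mathbb E_0Y_h(a)=nh$.

First take $\Delta=\frac18\min\{1,\sqrt{K/\tau}\}$. In nats, $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le4\Delta^2\mathbb E_0Y_H(a)$. By Pinsker's inequality applied to the past, an agent with this context plays the better arm with average probability at most $1/K+\Delta\sqrt{2\tau/K}\le3/4$. The regret is at least $c\min\{\tau,\sqrt{K\tau}\}$.

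Next take $\Delta=1/2$. Before the rewards of round $h$ are seen, $d\mathbb P_a/d\mathbb P_0\le2^{Y_{h-1}(a)}$. Define $m_0=0$ and $m_h=h\rho\,2^{h+3+m_{h-1}}$. Markov's inequality gives
$$\frac1K\sum_a\mathbb P_a\big(Y_h(a)>m_h,\ Y_{h-1}(a)\le m_{h-1}\big)\le\frac{2^{m_{h-1}}h\rho}{m_h}=2^{-h-3}.$$
So in round $h$, an agent with this context plays the better arm with average probability at most $1/8+2^{m_{h-1}}/K$. For $h=1$ this is at most $5/8$.

We have $m_1=16\rho\le\exp^{(3)}(\rho)$. For $h\ge2$, the number $x=m_{h-1}$ is at least $\max\{16,h,\rho\}$, so $m_h\le8x^24^x\le\exp^{(2)}(x)$. It follows that
$$2^{m_{h-1}+1}\le\exp^{(2h)}(\rho)<K\qquad\text{for }2\le h<\lambda/2.$$
The bound $5/8$ therefore holds in at least $\min\{H,\lambda/4\}$ rounds, and the regret is at least $c\min\{\tau,n\lambda\}$. In each context choose the gap that gives the larger bound, and sum. ∎

By symmetry, the per-agent regret of TS is at most $C\Psi/N$. By Lemma IV.3, the system regret $C\Psi$ is attained at average rate $\mathbb ER^*+O(SK\log(N+1)/N)$.

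## V. Examples

Under the assumptions of Theorem IV.4, suppose also that $T\ge SK$ and $N\le\sqrt{SKT}$. Up to logarithmic factors, the achievable region of [1] then splits into three parts.

| Spare rate $\epsilon$ | Minimax regret |
|---|---|
| $\epsilon\ge1/S$ | $\sqrt{SKT}$ |
| $S^{-1}(SK/T)^{1/3}\le\epsilon\le1/S$ | $\sqrt{KT/\epsilon}$ |
| $\epsilon_N\le\epsilon\le S^{-1}(SK/T)^{1/3}$ | $(SK)^{1/3}T^{2/3}$ |

All three parts occur. Fix $S$ and $K$, and let $N=H=\sqrt T$ and $\epsilon=T^{-\alpha}$ with $0\le\alpha<1/2$. The optimal regret exponent is exactly $\min\{(1+\alpha)/2,\,2/3\}$. For these parameters (1) is of order $T^{3/4}\sqrt{\log T}$, whereas Theorem IV.7 gives $\sqrt T$.

For the iterated logarithm, take $P$ uniform, $N=SK$ and $H=\log^*K$. Then $\Psi=T$, while $N+\sqrt{SKT}\le2T/\sqrt{\log^*K}$. No algorithm can therefore have regret $O(N+\sqrt{SKT})$ with a universal constant.

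## VI. Conclusion

We have extended the rate threshold of the R-CMAB to a trade-off between spare rate and regret, tight up to logarithmic factors. On average over a prior, TS attains the threshold, up to coding overhead, together with the optimal worst-case order of regret. On all instances at once, no scheme can do both, and about $1/S$ spare bits per decision are the price of full speed.

The matching bounds in Theorem IV.4 assume uniform contexts, $H\ge K^2$ and $\epsilon\ge\epsilon_N$. Removing these conditions and the logarithmic gap remains open. So does an efficient implementation of the selection rule, which here is a finite search over policies.
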